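# HEREDITARY INTEGER ROUNDING FOR NODE-PACKING: FIVE NODES MEET ALL ODD CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be the edge-node incidence matrix of a graph $G$. Tipnis and Trotter proved that the node-packing problem $\max\{1\cdot x: Ax\le w,\ x\ge 0,\ x \text{ integral}\}$ falls short of its linear relaxation by less than one, for every subgraph of $G$ and every nonnegative integral $w$, exactly when $G$ has neither two node-disjoint odd cycles nor an even subdivision of $K_4$. We add a sharp structural conclusion: every such graph can be made bipartite by deleting at most five nodes, and four nodes do not always suffice. The main step is to find an even subdivision of $K_4$ in every projective-planar graph of face-width at least six whose odd cycles are precisely its one-sided cycles.

## 1. Introduction

All graphs are finite and undirected, and those in our node-packing statements have no loops. For a graph $G=(V,E)$, let $\operatorname{oct}(G)$ be the least number of nodes whose deletion leaves a bipartite graph. An *even subdivision* of a graph is formed by inserting an even number of new nodes into each edge. Each edge thus becomes a path of odd length, and such subdivisions are also called totally odd.

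Let $A$ be the edge-node incidence matrix of $G$ and $w$ a nonnegative integral vector indexed by $E$. Put
$$\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\},\qquad \bar\alpha_w(G)=\max\{1\cdot x: Ax\le w,\ x\ge0\}.$$
Their difference is taken to be zero when both are infinite. Call $G$ a *rounding graph* if $\bar\alpha_w(H)-\alpha_w(H)<1$ for every subgraph $H$ of $G$ and every nonnegative integral $w$. Bipartite graphs are rounding graphs, by total unimodularity. The theorem of Tipnis and Trotter [1988] says that $G$ is a rounding graph if and only if it contains neither two node-disjoint odd cycles nor an even subdivision of $K_4$. Equivalently, every set $S$ of nodes contains a stable set of size $\lfloor |S|/2\rfloor$.

This characterization does not say how far a rounding graph can be from bipartite. Excluding two disjoint odd cycles does not by itself bound $\operatorname{oct}(G)$, as the Escher walls of Lovász and Schrijver show (see Reed [1999]). Erdős and Hajnal asked whether $\operatorname{oct}(G)$ is bounded in terms of $k$ when every node set $S$ contains a stable set of size $\lfloor |S|/2\rfloor-k$. Reed [1999] proved this by graph minor methods, without determining the best bound. Gyárfás [1997] studied the case $k=0$ under the name *nearly bipartite graphs*, and to our knowledge the value five was first conjectured there.

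In this paper we prove that every rounding graph satisfies $\operatorname{oct}(G)\le5$, and that this is best possible. Thus, if the two programs differ by less than one on all subgraphs, then after deleting five suitable nodes they agree on all subgraphs. Section 2 collects the tools needed for graphs in the projective plane. Section 3 proves the theorem and draws some consequences for weighted node-packing.

## 2. Projective-Planar Graphs

A closed curve in the projective plane is *one-sided* if it is not contractible. Two closed curves in general position cross an odd number of times exactly when both are one-sided. The *width* (face-width) of an embedded graph is the least number of points in which a one-sided closed curve meets it. We call an embedding *proper* if the odd cycles are exactly the one-sided cycles. A *claw* is a subdivision of $K_{1,3}$.

Graphs without two disjoint odd cycles were described by Lovász; proofs are given by Slilaty [2007] and by Kawarabayashi and Ozeki [2013]. We use the form in Conforti, Fiorini, Huynh and Weltge [2019, Theorem 5 and Lemma 17].

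**Theorem 1 (Conforti, Fiorini, Huynh and Weltge):** Let $G$ be 2-connected, without two node-disjoint odd cycles, and with $\operatorname{oct}(G)\ge4$. Then $G$ is an edge-disjoint union $G_0\cup T_1\cup\dots\cup T_m$ with the following properties.

(i) Each $T_i$ is bipartite and meets the union of the other parts in a set $S_i\subseteq V(G_0)$ of two or three nodes.

(ii) Any two nodes of $S_i$ are joined by a path of $T_i$ with no internal node in $S_i$.

(iii) Each $T_i$ can be replaced by a new path or claw $U_i$, with leaf set $S_i$ and with $T_i\cup U_i$ bipartite, so that the resulting graph embeds in the projective plane with every face a disk bounded by an even cycle. $\square$

We also need the min-max theorem of Lins [1981].

**Theorem 2 (Lins):** In an Eulerian graph embedded in the projective plane, the maximum number of edge-disjoint one-sided cycles equals the minimum number of crossings of the graph by a one-sided closed curve avoiding its nodes. $\square$

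Call a connected embedded graph $H$ *minimal* if its degrees are at least three, its width is at least six, and deleting any edge lowers the width below six. Its *medial graph* $M$ has a node in the middle of each edge of $H$, which we identify with that edge, and an edge across each angle of $H$. Of the four edges of $M$ at $e$, two pass around each end of $e$. We shade the faces of $M$ that contain nodes of $H$.

A *frame* is a partition of the edges of $M$ into twelve one-sided cycles, called *lines*, any two of which cross exactly once. Lines may also touch without crossing. Such systems of curves are familiar from the study of minor-minimal embeddings (Schrijver [1992], Randby [1997]). Contracting an edge may change parities, so we need a version that keeps track of the touchings.

**Lemma 1:** A minimal graph $H$ has a frame, and every frame has the following properties.

(i) Each edge $e$ of $H$ lies on exactly two lines. They either cross at $e$ or run along its two sides. We call $e$ a *crossing edge* or an *inner edge* accordingly.

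(ii) Let $e$ be inner, and let its lines $\ell,m$ cross at $e^*$. There is another frame, obtained by *switching at $e$*, in which $e$ is crossing, $e^*$ is inner, and no other edge changes type. Each of the two arcs of $\ell$ between $e$ and $e^*$ lies in a line of the new frame, and the two new lines through $e^*$ cross at $e$.

(iii) Each of these two arcs has $2$, $4$, $6$ or $8$ crossing edges in its interior.

**Proof:** A closed curve crossing $M$ in $2r$ points alternates between shaded and unshaded faces, so it can be deformed to meet $H$ in at most $r$ points. By Theorem 2, $M$ has twelve edge-disjoint one-sided cycles.

Consider any twelve edge-disjoint one-sided closed trails of $M$, and an edge $e$ of $H$. By minimality, some one-sided closed curve meets $H-e$ in at most five nodes. After shortcutting, it visits each of them once and crosses $e$ once. We can draw it to cross $M$ at most twelve times, two of the crossings being on the edges of $M$ at $e$ that pass around a prescribed end of $e$. Every trail is crossed, so these two edges belong to two different trails. This holds for both ends of every edge. Hence the trails are cycles, they partition the edges of $M$, and (i) holds.

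Choose the cycles with as few crossings as possible. If two cross more than once, cut the surface along the first. An outermost arc of the second then bounds a disk together with an arc of the first. Exchanging these arcs removes two crossings, a contradiction. So a frame exists.

For (ii), pull $\ell$ and $m$ apart at all their touchings other than $e$. Their arcs between $e$ and $e^*$ pair off to bound two disks, one containing each end of $e$. Every other line crosses both arcs of such a disk or neither. Exchanging the arcs of one disk therefore gives the required frame.

Applying (i) before and after the switch shows that each disk is shaded at both of its corners. Shading alternates at each crossing, so each arc has an even number of crossing edges in its interior. The two numbers sum to ten. If one were zero, the corresponding disk would contain a subtree of $H$ attached to the rest only by $e$ and $e^*$. This is impossible when all degrees are at least three. $\square$

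After the lines of a frame are pulled apart at their touchings, they form a simple arrangement of pseudolines. We use two standard facts (see Björner et al. [1999]). Each region is a polygon with at most one side on each line. Also, in the lift to the sphere, a region is determined by the side of each line on which it lies.

The unshaded regions correspond to the faces of $H$. Each shaded region contains a tree of inner edges, possibly a single node, which we call a *cell*. The edges of $H$ on a line $\ell$ form a one-sided cycle $Q(\ell)$. It has eleven crossing edges, and deleting them leaves eleven paths in distinct cells. These paths are the *runs* of $\ell$.

Our other tool concerns a disk. Let $I$ be a connected graph drawn in its interior, and let further edges, called *legs*, join nodes of $I$ to distinct boundary points. The face between two consecutive legs is a *sector*. Suppose that $n\ge11$ sectors $F_0,\dots,F_{n-1}$, in cyclic order, are marked; subscripts are read modulo $n$. Two sectors are *$k$-close* if they lie in an interval of sectors containing at most $k$ marked ones.

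**Lemma 2:** Suppose that

(a) any two sectors with a common node are 2-close; and

(b) if nodes $x,y$ of $I$ lie on a common face, then each sector containing $x$ is 3-close to each sector containing $y$.

Then $I$ contains a cycle $R$ and disjoint connected subgraphs $I_x$, $x\in V(R)$, with $I_x\cap R=\{x\}$, such that every leg ends in some $I_x$. Call $x$ the *foot* of that leg. The feet occur on $R$ in the cyclic order of the legs, with repetitions allowed.

Let $a_i,b_i$ be the feet of the legs immediately before and after $F_i$. Let $R_i$ be the closed arc $[a_i,b_i]$ of $R$, and $O_i$ the open arc $(b_i,a_{i+3})$. Then:

(i) $R_i$ and $R_j$ are disjoint unless $i,j$ are equal or consecutive;

(ii) $O_i$ contains the foot of a leg lying between $F_{i+1}$ and $F_{i+2}$;

(iii) some connected subgraph $K$ of $I$, disjoint from all the $I_x$, has a neighbor in every $O_i$.

**Proof:** By (a), and since $n\ge11$, the sectors containing a node $x$ lie in one interval with at most two marked sectors. Let $J(x)$ be the smallest such interval. If two consecutive legs do not end in the same component of $I-x$, the sector between them contains $x$. Hence all legs not interior to $J(x)$ end in one component of $I-x$, which we call the main component. The legs interior to $J(x)$ do not end there, since a curve through $x$ and the two end sectors of $J(x)$ cuts them off.

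In the tree of blocks, direct each cut node toward its main component. This gives a block $B$ such that $B-x$ lies in the main component of $I-x$ for every node $x$ of $B$. Let $I_x$ be the component of $I-E(B)$ containing $x$. The legs ending in $I_x$ are exactly those interior to $J(x)$. At least four of the $I_x$ therefore receive legs, so $B$ is 2-connected. Let $R$ be its outer cycle.

By planarity, the feet lie on $R$ in the stated order. The intervals $J(x)$, $x\in V(R)$, also follow the order of $R$, with consecutive ones sharing an end sector. If $x\in R_i$, then $F_i\in J(x)$. This proves (i).

Call a closed arc of $R$ *short* if it meets at most three of the $R_i$. If $x,y\in V(R)$ lie on a common face, then (a) and (b) place $J(x)\cup J(y)$ in an interval with at most three marked sectors. Consequently,
$$\text{one of the two arcs of $R$ between $x$ and $y$ is short.}\tag{1}$$

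The feet of the legs between $F_{i+1}$ and $F_{i+2}$ run from $b_{i+1}$ to $a_{i+2}$. By (i), $b_{i+1}\ne a_{i+3}$ and $a_{i+2}\ne b_i$. If none of them lies in $O_i$, then two consecutive legs have feet $b_i$ and $a_{i+3}$. These nodes share a sector, although neither arc between them is short. This contradicts (1) and proves (ii).

For (iii), choose a minimal arc $[x,y]$ that is not short and whose ends share a face inside $R$. Such arcs exist, since the complement of an edge of $R$ is one. By (1), $[y,x]$ is short. Among the faces of $B$ inside $R$ that contain $x$ and $y$, take the one nearest to $[x,y]$. Let $P$ be its boundary path from $x$ to $y$ on that side.

The path $P$ is not an edge of $R$, as $[y,x]$ would then contain all nodes of $R$. Nor does it contain a third node $t$ of $R$, as the three short arcs $[x,t]$, $[t,y]$, $[y,x]$ would then cover $R$. If $P$ were a chord, or passed through a component of $B-V(R)$ with only two neighbors on $R$, there would be a nearer face. Thus $P$ passes through a component $K$ of $B-V(R)$ with at least three neighbors on $R$, all in $[x,y]$.

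Consecutive neighbors of $K$ share a face inside $R$. By the choice of $[x,y]$, they therefore divide $R$ into short arcs. The closure of $O_i$ is not short, so $O_i$ contains a neighbor of $K$. $\square$

## 3. "Nearly Bipartite" Graphs

We first show that a properly embedded graph of width at least six contains an even subdivision of $K_4$. For Lemmas 3–5, suppose that $G$ is a counterexample, chosen to have no smaller subgraph of width at least six. Then $G$ is connected and has no node of degree one. Suppressing its nodes of degree two gives a minimal graph $H$. An edge or path of $H$ is called *odd* or *even* according to its length in $G$.

Lift the embedding to the sphere, and write $-v$ for the antipode of $v$. Since the embedding is proper, the lift of $G$ is bipartite and antipodal nodes lie in opposite classes. Color the classes black and white. A path of $H$ is then odd exactly when the ends of a lift have different colors.

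Fix a frame and a line $\ell$, and regard the lift of $\ell$ as the equator. Number its 22 crossing points cyclically, so that a cell $v_i$ lies immediately north of the segment from $2i$ to $2i+1$. Points are numbered modulo 22 and cells modulo 11. Let $u_j$ be the northern end of the crossing edge at point $j$, and give $j$ the color of $u_j$.

The run in $v_i$ has ends $u_{2i}$ and $u_{2i+1}$, and the edge at $j$ joins $u_j$ to $-u_{j+11}$. In particular,
$$\text{the edges at $2i$ and $2i+1$ join $v_i$ to $-v_{i+5}$ and $-v_{i+6}$, respectively.}\tag{2}$$
We call the pair of points $\{2i+1,2i+2\}$ *gap $i$*. A gap is *white* or *black* if both of its points have that color. A triple of points is *wide* if each of its three cyclic differences lies between 4 and 10, inclusive.

**Lemma 3:** (i) All monochromatic wide triples have the same color. (ii) For every $g$, one of the gaps $g,\ g+3,\ g+7$ is white and another is black.

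**Proof:** Contract the cells. Let $I$ be the graph induced by the northern cells other than $v_0,\dots,v_{10}$, and take as legs the edges from these eleven cells to $I$. We begin by checking the hypotheses of Lemma 2.

Let $d$ count the lines separating two regions of the sphere. An incident cell and face have $d=1$, and $d(v_i,v_j)$ is twice the cyclic distance between $i$ and $j$. Hence only consecutive $v_i$ can share a face. The cells $v_i$ and $v_{i+1}$ share the face immediately north of gap $i$. They share a second face exactly when the lines through $2i+1$ and $2i+2$ cross at an edge $v_iv_{i+1}$, which we call a *chord*. In that case the first face is a triangle. Let $F_i$ be the second face if it exists, and the first otherwise.

Delete the chords. As $F_{i-1}\ne F_i$, each $v_i$ has a leg. Each face between consecutive legs contains a path in $I$ joining their ends, so $I$ is connected. After the outer ends of the legs are separated, these faces are the sectors. We mark the $F_i$.

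The closed sequence $v_0,F_0,v_1,\dots,v_{10},F_{10}$ crosses the lines in the order of their points on the equator, except that the two points of a gap may be interchanged. Any nine consecutive steps therefore cross distinct lines. So two members $s\le11$ steps apart have $d\ge\min(s,18-s)$.

Take two sectors that are not $k$-close, where $k=2$ or $3$. Suppose $t$ of them are unmarked, and replace each of those by its incident $v_i$. The resulting members of the sequence are $s\ge2k+t$ steps apart, with $s\equiv t\pmod 2$, so they have $d\ge2k+t$. The two sectors thus have $d\ge2k$. The sectors in (a) have $d\le2$ and those in (b) have $d\le4$, so both hypotheses hold.

For $j=2i+1$, let $e_j$ be the leg just before $F_i$. For $j=2i+2$, let $e_j$ be the leg just after $F_i$. We claim:
$$\text{within its cell, the path from $e_j$ to the run ends at $u_j$.}\tag{3}$$
All edges leaving the run, other than those of $Q(\ell)$, leave on its northern side. In the order around the cell, only a chord can lie between $e_j$ and the crossing edge at $j$. Since degrees are at least three, (3) can fail only if $u_j$ has exactly three edges: the crossing edge at $j$, a chord, and an inner edge $f$ of the run. The second line through $f$ then continues through the chord and crosses $\ell$ at the other point of the gap. This leaves exactly one crossing edge between $f$ and $f^*$, contrary to Lemma 1(iii). So (3) holds.

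Renumber so that $g=0$. By Lemma 2(iii), there is a claw with leaves $z_1\in O_0$, $z_2\in O_4$, $z_3\in O_7$ and all other nodes in $K$. When the cells are restored, its center becomes a node $z$ of $H$. We shall use this same claw in two subdivisions of $K_4$.

Take a monochromatic wide triple. Its points lie in distinct, nonconsecutive gaps, so the three legs $e_j$ have distinct feet. The triple is not contained in six consecutive gaps. On the other hand, the closed arcs $[z_1,z_2]$, $[z_2,z_3]$, $[z_3,z_1]$ can meet $R_i$ only for $i$ in
$$\{1,\dots,6\},\qquad\{5,\dots,9\},\qquad\{8,9,10,0,1,2\},$$
respectively. None of these arcs therefore contains all three feet. It follows that no two nodes of $R$ separate $\{z_1,z_2,z_3\}$ from the feet, and Menger's theorem gives three disjoint paths in $R$ between the two sets.

Extend these paths through the $I_x$ and the legs. By (3), we obtain a claw in $H$ with center $z$ that meets $Q(\ell)$ exactly in the three nodes $u_j$. Along the lift of $Q(\ell)$, these nodes alternate with their antipodes, because the cyclic differences between their cells are at most five. They therefore divide $Q(\ell)$ into three odd paths. If $z$ had the opposite color to the triple, the paths of the claw would be odd too, giving an even subdivision of $K_4$. So every monochromatic wide triple has the color of $z$, which proves (i).

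If (ii) fails, choose points of one color from gaps $0$, $3$ and $7$. They form a wide triple, so $z$ has their color. For $i=0,3,7$, join $v_i$ to $v_{i+1}$ by a path using $e_{2i+1}$, $e_{2i+2}$ and $I_{a_i}\cup R_i\cup I_{b_i}$. By Lemma 2(ii), extend the claw along $O_0,O_4,O_7$ and through legs to $v_2,v_6,v_9$. These three paths and the claw are disjoint. Now use (2) to add:

- the edges at the three chosen points, which lead to $-v_6$, $-v_9$ and $-v_2$, respectively;
- the edge from $v_1$ to $-v_7$ and the edge from $v_3$ to $-v_8$;
- the path $v_4,\,-v_{10},\,v_5,\,-v_0$.

In the projective plane the result is a subdivision of $K_4$. When the cells are restored, (3) shows that its branch nodes are $z$ and the three chosen nodes $u_j$. Each of its six paths lifts to a path from one of these four nodes to the antipode of another. All four have the same color, so all six paths are odd. This contradiction proves (ii). $\square$

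**Lemma 4:** For every line $\ell$ of every frame, the lift of $Q(\ell)$ has five consecutive runs $X_1,\dots,X_5$ with the following properties.

(i) The other six runs of $\ell$ are even, and so are all crossing edges of $\ell$ except possibly the four edges $X_iX_{i+1}$.

(ii) The first nodes of $X_1$ and $X_2$ have one color, and the last nodes of $X_4$ and $X_5$ have the other.

In particular, two odd crossing edges of a line are at distance at most three in the cyclic order of its eleven crossing edges.

**Proof:** By Lemma 3(i), we may assume that no wide triple is white. Let $W$ be the set of white gaps. It meets every set $\{g,g+3,g+7\}$, and it contains no triple whose cyclic differences all lie between 2 and 5.

Suppose $W$ is not contained in six consecutive gaps. Then the differences between its consecutive members are at most five. While more than three members remain, two adjacent differences sum to at most five, so we may discard a member and keep this property. We reach a triple, whose differences must be $1,5,5$, say $\{0,1,6\}$. This excludes $2,3,9,10$ from $W$. The sets $\{2,5,9\}$ and $\{7,10,3\}$ then force $5,7\in W$. But $\{1,5,7\}$ has differences $4,2,5$, a contradiction.

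So we may assume $W\subseteq\{0,\dots,5\}$. Since $W$ meets each of
$$\{10,2,6\},\quad\{7,10,3\},\quad\{8,0,4\},\quad\{9,1,5\},\quad\{1,4,8\},$$
it contains four consecutive gaps. Renumber them $0,1,2,3$, so that points $1,\dots,8$ are white.

For $13\le j\le18$ the triple $\{1,8,j\}$ is wide, so gaps $6,7,8$ are black. By Lemma 3(ii) applied to $\{2,5,9\}$, gap 5 or gap 9 is black. The conclusion of the lemma is unchanged by reversing the line, so assume gap 9 is black. Then points $13,\dots,20$ are black.

Let $X_1,\dots,X_5$ be the runs in $v_4,-v_{10},v_5,-v_0,v_6$. The edges at points $2,\dots,8$ have both ends white, which gives (i). The nodes $u_8$ and $-u_{20}$ are white, while $-u_1$ and $u_{13}$ are black, which gives (ii). $\square$

**Lemma 5:** The graph $H$ has exactly six odd edges.

**Proof:** Call a frame *best* if it has as few odd inner edges as possible. If $e$ is an odd inner edge of a best frame, then $e^*$ is odd, and switching at $e$ gives another best frame.

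We first show that no run of a best frame contains two odd edges $e,f$. Suppose otherwise. Then $e^*\ne f^*$, for otherwise switching at $e$ would leave no crossing edge between $f$ and the new crossing of its two lines, contrary to Lemma 1(iii).

Number the crossing edges of the line $1,\dots,11$, starting after the run. By Lemma 1(iii), $e^*$ and $f^*$ have numbers in $\{3,5,7,9\}$. By Lemma 4, these numbers differ by two. Reversing the line and interchanging $e,f$ if necessary, we may take them to be $(3,5)$ or $(5,7)$. Switch at $e$. The arc from $e^*$ through $f^*$ to $e$ lies on a new line, and along it the odd crossing edges $f^*$ and $e$ are seven or five steps apart. Their cyclic distance is four or five, contrary to Lemma 4.

Now let $e$ be an odd inner edge on a line $\ell$ of a best frame. Its run is odd, so it is one of $X_1,\dots,X_5$. Also, $e^*$ is one of the four edges joining these runs. By Lemma 1(iii), there are only two possibilities up to reversal:
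$$e\in X_1,\ e^*=X_3X_4;\qquad\qquad e\in X_2,\ e^*=X_4X_5.$$
In the second case, the last nodes of $X_4$ and $X_5$ have the same color and $e^*$ is odd, so $X_5$ contains an odd edge. Switching at $e$ puts this edge and $e^*$ in one run of a best frame, which we have excluded. Hence $X_2,X_3,X_4$ contain no odd edges.

In the first case, $X_1$ is odd and the first nodes of $X_1$ and $X_2$ have the same color. So the edge $X_1X_2$ is odd. We have shown the following for every best frame:

> If $e$ is an odd inner edge on $\ell$, then one arc of $\ell$ between $e$ and $e^*$ has exactly two crossing edges in its interior, and the one nearer to $e$ is odd.

Switch at $e$, and apply this statement to $e^*$ and the new line containing the same arc. It follows that $X_2X_3$ is odd. Since $X_3X_4=e^*$ is odd and $X_2,X_3,X_4$ are even, the first node of $X_2$ and the last node of $X_4$ have the same color. This contradicts Lemma 4(ii).

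A best frame therefore has no odd inner edge, and its runs are monochromatic. By Lemma 4, each line has exactly one odd edge, namely $X_2X_3$ or $X_3X_4$. There are twelve lines and each edge lies on two of them, so there are six odd edges. $\square$

**Theorem 3:** Let $G$ be embedded in the projective plane with width at least six, so that its odd cycles are exactly its one-sided cycles. Then $G$ contains an even subdivision of $K_4$.

**Proof:** Otherwise, take $H$ as above. Each face has an even number of odd edges, so the duals of the six odd edges decompose into cycles. A one-sided cycle of $H$ crosses their union an odd number of times, so one of these dual cycles is one-sided. Since the width is at least six, it uses all six edges.

Cut along this dual cycle. We obtain a disk containing the graph $I$ formed by all nodes and all even edges of $H$, together with twelve legs. Number the legs cyclically, so that legs $i$ and $i+6$ are the halves of one odd edge. Mark all twelve sectors, with $F_i$ between legs $i$ and $i+1$.

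Suppose a curve through $r$ nodes joins two sectors at cyclic distance $s\le6$. Continuing it across $6-s$ legs gives a one-sided closed curve, so $r\ge s$. Thus the twelve sectors are distinct faces, which implies that $I$ is connected. The cases $r=1$ and $r=2$ give the hypotheses of Lemma 2.

Consider
$$R_0\cup R_1,\qquad R_4\cup R_5,\qquad R_8\cup R_9,\qquad K\cup O_1\cup O_5\cup O_9.$$
Together with the corresponding $I_x$, these induce four disjoint connected subgraphs of $I$. They receive the legs
$$\{0,1,2\},\qquad\{4,5,6\},\qquad\{8,9,10\},\qquad\{3,7,11\},$$
respectively. Every two of them are joined by one odd edge. Hence $H$ contains a subdivision of $K_4$ with exactly one odd edge on each of its six paths. In $G$ this is an even subdivision of $K_4$, a contradiction. $\square$

Combining Theorems 1 and 3 gives the main result.

**Theorem 4:** Suppose that $\bar\alpha_w(H)-\alpha_w(H)<1$ for every subgraph $H$ of $G$ and every nonnegative integral $w$. Equivalently, suppose that $G$ contains neither two node-disjoint odd cycles nor an even subdivision of $K_4$. Then $G$ can be made bipartite by deleting at most five nodes. The number five is best possible.

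**Proof:** Suppose $\operatorname{oct}(G)\ge6$. Odd cycles meet pairwise, so if two blocks were nonbipartite, one cut node would meet every odd cycle. We may therefore replace $G$ by its only nonbipartite block and apply Theorem 1.

Choose a subgraph $T_i'$ of each $T_i$ as follows. If $|S_i|=3$ and some component of $T_i-S_i$ is adjacent to all of $S_i$, take a claw with leaf set $S_i$. Otherwise take one path for each pair of nodes of $S_i$, as in Theorem 1(ii); these paths are internally disjoint. Put $G'=G_0\cup T_1'\cup\dots\cup T_m'$.

We claim that $\operatorname{oct}(G')\ge6$. Let $G'-X$ be bipartite, and fix a 2-coloring of it. Fix also two complementary 2-colorings of each $T_i$. There are two cases for each $i$.

- If $X$ misses $T_i'-S_i$, then any two nodes of $S_i-X$ are joined in $T_i'-X$. Their colors therefore agree with one of the two colorings of $T_i$.
- If $X$ meets $T_i'-S_i$, use the fact that $|S_i|\le3$: the colors on $S_i-X$ agree with one of the two colorings except at one node at most. Replace the nodes of $X$ in $T_i'-S_i$ by that node, if there is one.

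The resulting set is no larger than $X$, and its deletion makes $G$ bipartite. This proves the claim.

Draw each $T_i'$ in a thin neighborhood of $U_i$ in the embedding of Theorem 1(iii). Every cycle of $G'$ deforms to a closed walk of the same parity in that embedded graph. Its faces are even, so contractible closed walks are even and all one-sided closed walks have the same parity. As $G'$ is not bipartite, its embedding is proper.

A one-sided closed curve therefore meets every odd cycle of $G'$, so the width of $G'$ is at least $\operatorname{oct}(G')\ge6$. Theorem 3 gives an even subdivision of $K_4$ in $G'\subseteq G$, a contradiction.

For sharpness we use a graph of the Escher wall type, for which we claim no novelty. Subdivide every edge of the $5\times5$ grid once. Then add five edges, joining the right end of row $i$ to the left end of row $6-i$. This graph is properly embedded in a Möbius band, so it has no two disjoint odd cycles. Every odd path between original grid nodes uses one of the five added edges. An even subdivision of $K_4$ would need six edge-disjoint such paths, so there is none.

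Now delete any four nodes. Some column remains intact. Five paths leave this column to the right along a row, use an added edge, and return to it from the left. They are disjoint outside the column, so one remains intact, and together with the column it contains an odd cycle. Thus five deletions are necessary. $\square$

The same example shows that six cannot be lowered in Theorem 3. The hypothesis on subgraphs in Theorem 4 is also needed. Attaching a pendant edge to every node of an arbitrary graph gives $\alpha_w=\bar\alpha_w$ for all $w$, without changing $\operatorname{oct}$.

Theorem 4 yields a rounding bound for every nonnegative objective vector $c$. Let $G$ be a rounding graph without isolated nodes, and let $X$ be a set of at most five nodes with $G-X$ bipartite. The linear program has a half-integral optimum (Tipnis and Trotter [1988, Lemma 1]). Round this optimum down on $X$ and fix those coordinates. The remaining constraints are totally unimodular, so for every nonnegative integral $w$,
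$$\max\{c\cdot x: Ax\le w,\ x\ge0\}-\max\{c\cdot x: Ax\le w,\ x\ge0,\ x\text{ integral}\}\ \le\ \tfrac12\sum_{v\in X}c_v\ \le\ \tfrac52\max_{v}c_v .$$

Similarly, once $X$ is known, a maximum weight stable set in a rounding graph is found by solving at most 32 bipartite problems, one for each stable subset of $X$. By the theorem of Balas [1979] on unions of polyhedra, the stable set polytope of a rounding graph has an extended formulation of size $O(|V|+|E|)$. For the larger class of graphs without two disjoint odd cycles, Conforti, Fiorini, Huynh and Weltge [2019] give size $O(|V|^2)$.

We leave open the description of all rounding graphs that require five deletions.
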